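# Near-Optimal Finite-Time Rates for Single-Timescale Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

In average-reward problems, single-timescale actor-critic is known to reach an $\epsilon$-approximate stationary point after $\widetilde{\mathcal O}(\epsilon^{-2})$ steps of one Markovian trajectory. We show that the optimal exponent is $3/2$. We give an online single-timescale algorithm with a linear critic and recursive momentum that draws one transition per update. Its mean-square reward error, critic error and policy gradient all decay as $\widetilde{\mathcal O}(T^{-2/3})$, and no error remains from the critic's function approximation. The result holds for general state and action spaces and assumes no smoothness of the stationary distribution. We also prove a lower bound of $\widetilde\Omega(\epsilon^{-3/2})$ transitions. It applies to every learner that knows the policy class and observes all states, actions and rewards. The dimension-free sample complexity of the problem is therefore $\widetilde\Theta(\epsilon^{-3/2})$.

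## 1 Introduction

Actor-critic (AC) algorithms learn a policy together with an estimate of its value function. In the single-timescale form, the learner follows one trajectory and updates both after every transition, with proportional stepsizes.

Chen and Zhao [1] analyzed this form for the time-average reward $J(\theta)$ with a linear critic. They bounded the mean-square reward error, critic error and policy gradient, averaged over $T$ iterations, by
$$\mathcal O\big(\log^2T/\sqrt T\big)+\mathcal O(\epsilon_{\rm app}),$$
where $\epsilon_{\rm app}$ is the approximation error of the critic. Apart from this error floor, $\widetilde{\mathcal O}(\epsilon^{-2})$ samples thus give $\mathbb E\|\nabla J\|^2\le\epsilon$. Wang et al. [2] removed the floor and kept the exponent.

When episodes can be restarted, variance reduction lowers the exponent to $3/2$ [3, 4]. Two questions remain. The first is whether this is possible on one continuing trajectory, where every policy update also moves the state distribution. The recent single-trajectory analysis in [5] obtains a fast transient but leaves an error floor. The second is whether $3/2$ is optimal. The known lower bounds with this exponent [6, 7] concern oracle models and do not cover a learner that sees the trajectory.

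We answer both questions affirmatively, up to logarithmic factors.

**Table 1:** Samples needed for $\mathbb E\|\nabla J\|^2\le\epsilon+\text{floor}$. The entry for [5] is converted from a bound on the unsquared norm.

| Reference | Reward | Sampling | Sample complexity | Error floor |
|---|---|---|---|---|
| [8], [9] | Discounted | i.i.d. | $\mathcal O(\epsilon^{-2})$ | Critic approximation |
| [1] | Average | Markovian | $\widetilde{\mathcal O}(\epsilon^{-2})$ | $\mathcal O(\epsilon_{\rm app})$ |
| [2] | Average | Markovian | $\widetilde{\mathcal O}(\epsilon^{-2})$ | None |
| [5] | Discounted | Markovian frames of fixed length | $\mathcal O(\epsilon^{-3/2})$ | Frame bias, visitation mismatch |
| **Theorem 3.4** | Average | Markovian | $\widetilde{\mathcal O}(\epsilon^{-3/2})$ | None |
| **Theorem 3.5** | Average | Any | $\widetilde\Omega(\epsilon^{-3/2})$ | (Lower bound) |

### 1.1 Main Contributions

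- We improve the rate of all three errors studied in [1] from $\widetilde{\mathcal O}(T^{-1/2})$ to $\widetilde{\mathcal O}(T^{-2/3})$. To do so we modify the update directions of the classic algorithm. The modified algorithm still uses one loop, one trajectory, one new transition per update and proportional stepsizes.

- With the one-step actor of [1], the floor falls from $\mathcal O(\epsilon_{\rm app})$ to $\mathcal O(\epsilon_{\rm app}^2)$. With an actor trace of logarithmic length, it disappears. We also drop two hypotheses of [1]: finiteness of the action space and smoothness of the stationary distribution.

- We prove that no algorithm has a dimension-free guarantee better than $T^{-2/3}/\log^6T$. The hard instances have two states and satisfy every assumption of [1].

### 1.2 Related Work

**Policy gradient methods.** Recursive momentum is due to Cutkosky and Orabona [10]. It was combined with importance weights for episodic problems in [4], and applied to both levels of a bilevel problem in [11]. Truncating the policy step to control importance weights appears in [12]. Ganesh et al. [13] use Hessian-based momentum on one trajectory to obtain $\widetilde{\mathcal O}(\sqrt T)$ regret. Their method works in epochs and estimates advantages from repeated visits to the states of a finite MDP. Eligibility traces in the actor go back to [14, 15].

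**Actor-Critic methods.** Wu et al. [16] proved an $\widetilde{\mathcal O}(\epsilon^{-2.5})$ bound for two-timescale AC. Single-timescale bounds followed in [8, 9, 1, 2], and [17] treats continuous actions. We borrow from [9, 1] the method of solving coupled error inequalities together. The $\epsilon^{-2}$ bounds in [18, 19] measure the gap to the optimal value, which is a different criterion.

The closest algorithm to ours is that of Dong et al. [5], which applies importance-corrected momentum to consecutive frames of a trajectory. Its weights correct the actions within a frame but not the frame's initial state. Our weights reach a full mixing time into the past, so they also correct the state distribution.

**Lower bounds.** Arjevani et al. [6] proved the exponent $3/2$ optimal for mean-square smooth stochastic gradient oracles, building on the chain construction of [20]. Paczolay et al. [7] proved an analogue for a black-box policy model that hides states and actions. They note that it does not directly apply to ordinary MDP interaction. The MDP lower bound of [21] concerns the optimality gap under gradient domination. Our construction draws on the chain idea of [20], the LeadingOnes problem [22] and Fenwick's dyadic indexing [23]. Periodic hard instances for bounded functions were used in dimension two in [24].

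**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\Pi_U$ for projection onto the centered ball of radius $U$, and $d_{TV}$ for total variation distance. A tilde on $\mathcal O$, $\Omega$ or $\Theta$ hides logarithmic factors.

## 2 Preliminaries

### 2.1 Markov decision process

An MDP consists of measurable state and action spaces $\mathcal S,\mathcal A$, a transition kernel $\mathcal P$ and a reward $r:\mathcal S\times\mathcal A\to[-U_r,U_r]$. For $\theta\in\mathbb R^d$, the policy $\pi_\theta(\cdot|s)$ is a positive density with respect to a fixed measure on $\mathcal A$. It induces a state kernel $P_\theta$ with stationary distribution $\mu_\theta$. Writing $r_t=r(s_t,a_t)$, define
$$J(\theta)=\mathbb E_{s\sim\mu_\theta,a\sim\pi_\theta}[r(s,a)],\qquad V_\theta(s)=\sum_{t\ge0}\mathbb E_\theta[r_t-J(\theta)\mid s_0=s],$$
$$Q_\theta(s,a)=r(s,a)-J(\theta)+\mathbb E_{s'\sim\mathcal P(\cdot|s,a)}[V_\theta(s')].$$

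### 2.2 Policy gradient theorem

Let $\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s)$ be the score. The policy gradient theorem [25] states that
$$\nabla J(\theta)=\mathbb E_{s\sim\mu_\theta,a\sim\pi_\theta}[Q_\theta(s,a)\psi_\theta(s,a)].\tag{1}$$
Lemma B.1 verifies it under our assumptions.

### 2.3 The single-timescale actor-critic algorithm

The critic approximates $V_\theta(s)$ by $\phi(s)^\top\omega$, where $\|\phi(s)\|\le1$. A scalar $\eta$ estimates $J(\theta)$. For $x=(\theta,\omega,\eta)$ and a trace length $n\ge1$, put
$$\delta_t(x)=r_t-\eta+(\phi(s_{t+1})-\phi(s_t))^\top\omega,$$
$$H_t(x)=\Big(\delta_t(x)\sum_{k=t-n+1}^{t}\psi_\theta(s_k,a_k),\ \ \delta_t(x)\phi(s_t),\ \ r_t-\eta\Big).$$
Superscripts $\theta,\omega,\eta$ denote the three blocks of such a vector. For $n=1$, these are the three update directions used in [1].

We reweight $H_t$ over a sliding window of $\tau+1$ transitions:
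$$\widehat H_t(x)=w_t(\theta)H_t(x),\qquad w_t(\theta)=\prod_{k=t-\tau}^{t}\frac{\pi_\theta(a_k|s_k)}{\pi_{\theta_k}(a_k|s_k)}.$$

**Algorithm 1: Single-timescale actor-critic with delayed recursive momentum**

1. **Input:** $x_0$ with $\|\omega_0\|\le U_\omega$ and $|\eta_0|\le U_r$, integers $n\le\tau$, stepsizes $\alpha,\beta,\gamma$, momentum weight $\nu$.
2. From any state $s_{-\tau}$, follow $\pi_{\theta_0}$ for $\tau$ steps to reach $s_0$. Set $x_k=x_0$ and $v_k=0$ for $k<0$.
3. **For** $t=0,\dots,T-1$, with $\nu_t=\max\{\nu,1/(t+1)\}$:
   - Draw $a_t\sim\pi_{\theta_t}(\cdot|s_t)$ and observe $r_t$ and $s_{t+1}$.
   - $v_t=\widehat H_t(x_t)+(1-\nu_t)\big(v_{t-1}-\widehat H_t(x_{t-1})\big)$.
   - $\eta_{t+1}=\Pi_{U_r}(\eta_t+\gamma v^\eta_{t-\tau})$.
   - $\omega_{t+1}=\Pi_{U_\omega}(\omega_t+\beta v^\omega_{t-\tau})$.
   - $\theta_{t+1}=\theta_t+\alpha\,\Pi_G(v^\theta_{t-\tau})$.

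The radii $U_\omega$ and $G$ are fixed in Section 3.1. The updates use the direction computed $\tau$ steps earlier. Because of this delay, $x_t$ is determined before any action in its window is drawn. We will take $\tau=\mathcal O(\log T)$, so an iteration needs $\mathcal O(\log T)$ policy evaluations and stored vectors.

## 3 Main Results

### 3.1 Assumptions

For $s\sim\mu_\theta$, $a\sim\pi_\theta(\cdot|s)$ and $s'\sim\mathcal P(\cdot|s,a)$, let
$$A_\theta=\mathbb E[\phi(s)(\phi(s')-\phi(s))^\top],\qquad b_\theta=\mathbb E[(r(s,a)-J(\theta))\phi(s)].$$

**Assumption 3.1 (Exploration).** There is $\lambda>0$ such that $z^\top A_\theta z\le-\lambda\|z\|^2$ for all $\theta$ and $z$.

The critic's target $\omega^*(\theta)=-A_\theta^{-1}b_\theta$ is then well defined.

**Assumption 3.2 (Uniform ergodicity).** There are $m>0$ and $\rho\in(0,1)$ such that $d_{TV}(P_\theta^k(s,\cdot),\mu_\theta)\le m\rho^k$ for all $\theta$, $s$ and $k\ge0$.

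**Assumption 3.3 (Regularity of the policy).** For all $\theta,\theta',s,a$,
$$\|\psi_\theta(s,a)\|\le B,\qquad\|\psi_\theta(s,a)-\psi_{\theta'}(s,a)\|\le L_l\|\theta-\theta'\|.$$

These are Assumptions 3.1, 3.2 and 3.3(a,b) of [1]. We do not use Assumption 3.4 of [1]. Set
$$M=\frac{2m}{1-\rho},\qquad U_\omega=\frac{2U_r}{\lambda},\qquad G=B(2+M)U_r.$$

### 3.2 Finite-Time Analysis

As in [1], let $y_t=\eta_t-J(\theta_t)$, $z_t=\omega_t-\omega^*(\theta_t)$ and
$$\epsilon_{\rm app}=\sup_\theta\sqrt{\mathbb E_{s\sim\mu_\theta}\big(\phi(s)^\top\omega^*(\theta)-V_\theta(s)\big)^2}.$$
Define also
$$\epsilon_n=\min\{\epsilon_{\rm app},\,2m\rho^{n-1}(U_\omega+MU_r)\},\qquad \tau_T=\min\{i\ge1:m\rho^{i-1}\le1/T\}=\mathcal O(\log T).$$

**Theorem 3.4 (Markovian sampling).** *Let Assumptions 3.1–3.3 hold. There are positive constants $c,\kappa,C,T_0$, depending only on $U_r,\lambda,m,\rho,B,L_l$, with the following property. For $T\ge T_0$ and $1\le n\le\tau_T$, run Algorithm 1 with*
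$$\tau=2\tau_T,\qquad\beta=\gamma=(n\tau)^{-4/3}T^{-1/3},\qquad\alpha=c\beta,\qquad\nu=\kappa n^2\tau^3\beta^2.$$
*Then*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\big[y_t^2+\|z_t\|^2+\|\nabla J(\theta_t)\|^2\big]\le C\Big(\frac{(n\tau)^{4/3}}{T^{2/3}}+\epsilon_n^2\Big).$$
*In particular, the right side is*
$$\mathcal O\Big(\frac{\log^{4/3}T}{T^{2/3}}\Big)+\mathcal O(\epsilon_{\rm app}^2)\quad\text{for }n=1,\qquad\qquad\mathcal O\Big(\frac{\log^{8/3}T}{T^{2/3}}\Big)\quad\text{for }n=\tau_T.$$

The algorithm uses $T+\tau$ transitions. With $n=\tau_T$, a uniformly chosen iterate satisfies $\mathbb E\|\nabla J\|^2\le\epsilon$ after $\mathcal O(\epsilon^{-3/2}\log^4(1/\epsilon))$ transitions, whatever the value of $\epsilon_{\rm app}$. In this regime the critic acts as a baseline for the actor.

For the converse, a *learner* is any randomized procedure that chooses actions adaptively, observes $T$ transitions and returns some $\widehat\theta\in\mathbb R^d$. It knows everything except the transition kernel. Its computation is unlimited, and it need not act according to a policy in the class.

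**Theorem 3.5 (Lower bound).** *There is an absolute constant $c'>0$ such that the following holds for all large $T$. There exist a finite action set, a policy class and a finite family of two-state MDPs that satisfy Assumptions 3.1–3.3 with $U_r=m=B=L_l=1$, $\rho=1/2$ and $\lambda=3/16$. For every learner, some MDP in the family has*
$$\mathbb P\Big(\|\nabla J(\widehat\theta)\|^2\ge\frac{c'}{T^{2/3}\log^6T}\Big)\ge\frac12.$$

The number of actions and the dimension $d$ of these instances are exponentially large. Theorem 3.5 therefore concerns guarantees that, like Theorem 3.4, depend on neither quantity.

In these instances the next state does not depend on the current state, so restarts do not help. Moreover, every discounted return from state $0$ is a fixed multiple of $J$. The lower bound thus also holds for any fixed discount factor in $(0,1)$, in the observed-trajectory model that [7] does not cover.

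### 3.3 Proof Sketch

Let $\bar H(x)$ be the mean of $H_t(x)$ along a stationary trajectory of $\pi_\theta$. The main task is to show that $v_{t-\tau}$ tracks $\bar H(x_t)$.

**Step 1: Direction error analysis.** Given the history at time $t-\tau$, both $x_t$ and $x_{t-1}$ are known. The weights turn the window into a trajectory of either fixed policy, and that trajectory mixes before $H_t$ reads it. The momentum noise is therefore a sum of $\tau+1$ martingale difference sequences and a negligible bias. The mean-square direction error is $\widetilde{\mathcal O}(T^{-2/3})$ plus a multiple of $1/\kappa$ times the squared speed of the iterates.

**Step 2: Reward and critic error analysis.** Both recursions contract along every sample path, up to the direction error and the motion of their targets. This uses only Lipschitz continuity of $\omega^*$, which is why no smoothness of $\mu_\theta$ is assumed.

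**Step 3: Policy gradient norm analysis.** The ascent inequality bounds both the gradient and the speed of the actor. The bias $\epsilon_n$ enters only through its square.

**Step 4: Interconnected system analysis.** We solve the resulting inequalities by first taking $c$ small and then taking $\kappa$ large.

**The lower bound.** We hide about $K$ bits in the kernel. They must be learned essentially in order, at a cost of $\widetilde\Omega(K^2)$ samples per block. Any parameter with gradient norm below $1/K$, up to logarithms, reveals all of them. The learner may output any point of $\mathbb R^d$, and $J$ is bounded, so a coercive penalty cannot exclude distant stationary points. We instead make $J$ periodic in such a way that its maxima, minima and saddles all reveal the hidden bits.

## 4 Conclusion and Discussion

On one Markovian trajectory, the dimension-free sample complexity of finding an $\epsilon$-approximate stationary policy is $\widetilde\Theta(\epsilon^{-3/2})$, and a single-timescale AC algorithm attains it. The algorithm needs bounds on the problem constants, including the mixing rate. We do not claim the faster rate for the unmodified algorithm of [1]. We also leave open the exact logarithmic factor and the optimal rate when the number of actions is fixed.

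## A Notation

All iterates lie in $\mathcal X=\{(\theta,\omega,\eta):\|\omega\|\le U_\omega,\ |\eta|\le U_r\}$.

Let $\mathcal F_t=\sigma(s_{-\tau},a_{-\tau},\dots,a_{t-1},s_t)$. The vector $v_t$ is $\mathcal F_{t+1}$-measurable. Since $x_t$ is a function of $v_0,\dots,v_{t-\tau-1}$, it is $\mathcal F_{t-\tau}$-measurable.

Define the direction error, the actor direction and the target rate by
$$e_t=v_{t-\tau}-\bar H(x_t),\qquad d_t=\Pi_G(v^\theta_{t-\tau}),\qquad\Delta_T=\frac1{\beta T}=\frac{(n\tau)^{4/3}}{T^{2/3}}.$$
Let $Y_T,Z_T,G_T,D_T,E_T,X_T$ be the averages over $0\le t<T$ of the expectations of
$$y_t^2,\quad\|z_t\|^2,\quad\|\nabla J(\theta_t)\|^2,\quad\|d_t\|^2,\quad\|e_t\|^2,\quad\beta^{-2}\|x_{t+1}-x_t\|^2,$$
respectively.

In Appendices B–D, $C$ denotes a constant that may change from line to line and depends only on $U_r,\lambda,m,\rho,B,L_l$. It does not depend on $c\in(0,1]$ or $\kappa\ge1$, which are chosen in Step 4. Once they are chosen, we take $T_0$ so large that, for all $T\ge T_0$ and $n\le\tau_T$,
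$$\beta\le\min\{1,\tfrac\lambda4\},\quad\alpha L_J\le\tfrac12,\quad BG\alpha\tau(\tau+1)\le1,\quad\nu\tau\le1,\quad\frac{\tau n^2(1+\log T)}T\le\Delta_T.\tag{2}$$
Here $L_J$ is the constant of Lemma B.1. Such a $T_0$ exists because $\tau=\mathcal O(\log T)$.

## B Preliminary Lemmas

The proofs are in Appendix D.

**Lemma B.1.** *The following hold, with $L_J,L_*\le C$.*

*(a) $\|V_\theta\|_\infty\le MU_r$. The laws of $k$ consecutive stationary transitions under $\pi_\theta$ and $\pi_{\theta'}$ are within total variation distance $\frac12B(M+k)\|\theta-\theta'\|$.*

*(b) The score has mean zero under $\pi_\theta(\cdot|s)$, and (1) holds. Moreover, $\|\nabla J\|\le G$ and $\nabla J$ is $L_J$-Lipschitz.*

*(c) $\|\omega^*(\theta)\|\le U_\omega$, and $\omega^*$ is $L_*$-Lipschitz.*

**Lemma B.2.** *On $\mathcal X$, the map $H_t$ is bounded by $Cn$ and is $Cn$-Lipschitz. The map $\bar H$ is bounded by $Cn$ and is $Cn\tau$-Lipschitz. With $y=\eta-J(\theta)$ and $z=\omega-\omega^*(\theta)$,*
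$$\bar H^\eta(x)=-y,\qquad\bar H^\omega(x)=A_\theta z-y\,\mathbb E_{\mu_\theta}[\phi],\qquad\|\bar H^\theta(x)-\nabla J(\theta)\|\le B\|z\|+B\epsilon_n.$$

**Lemma B.3.** *Suppose nonnegative sequences satisfy $u_{t+1}\le(1-p)u_t+pg_t$ with $0<p\le1$. Then $\sum_{t<T}u_t^2\le u_0^2/p+\sum_{t<T}g_t^2$.*

## C Proof of Main Theorem

### C.1 Step 1: Direction error analysis

**Lemma C.1.** *For $t\ge0$ and $x\in\{x_t,x_{t-1}\}$,*
$$\|\widehat H_t(x)\|\le Cn,\qquad\big\|\mathbb E[\widehat H_t(x)\mid\mathcal F_{t-\tau}]-\bar H(x)\big\|\le Cn/T,$$
$$\|\widehat H_t(x_t)-\widehat H_t(x_{t-1})\|\le Cn\tau\|x_t-x_{t-1}\|.$$

The first bound shows that all averages in Appendix A are finite.

**Theorem C.2.** *We have*
$$E_T\le C\kappa\Delta_T+\frac C\kappa\,(D_T+Y_T+Z_T+E_T).\tag{3}$$

*Proof.* Put $\tilde e_t=v_t-\bar H(x_t)$. The momentum update gives $\tilde e_t=(1-\nu_t)\tilde e_{t-1}+\xi_t$, where
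$$\xi_t=\nu_t\big(\widehat H_t(x_t)-\bar H(x_t)\big)+(1-\nu_t)\big(\widehat H_t(x_t)-\widehat H_t(x_{t-1})-\bar H(x_t)+\bar H(x_{t-1})\big).$$
Write $\bar\xi_t=\mathbb E[\xi_t\mid\mathcal F_{t-\tau}]$. Lemmas B.2 and C.1 give
$$\|\xi_t\|^2\le Cn^2\nu_t^2+Cn^2\tau^2\|x_t-x_{t-1}\|^2,\qquad\|\bar\xi_t\|\le Cn/T.$$

Since $\nu_0=1$, we have
$$\tilde e_t=\sum_{k=0}^tp_{k,t}\xi_k,\qquad p_{k,t}=\prod_{j=k+1}^t(1-\nu_j)\le(1-\nu)^{t-k}.$$
The numbers $\nu_kp_{k,t}$ sum to one. Each is at most $\nu_t$, because $\nu_k(1-\nu_{k+1})\le\nu_{k+1}$. Hence $\sum_k\nu_k^2p_{k,t}^2\le\nu_t$.

The vector $\xi_k-\bar\xi_k$ is $\mathcal F_{k+1}$-measurable. It is therefore orthogonal in $L^2$ to $\xi_l-\bar\xi_l$ whenever $l\ge k+\tau+1$. Splitting the indices into residue classes modulo $\tau+1$ yields
$$\begin{aligned}\mathbb E\|\tilde e_t\|^2&\le2(\tau+1)\sum_{k=0}^tp_{k,t}^2\,\mathbb E\|\xi_k\|^2+\frac{Cn^2}{\nu^2T^2}\\&\le C\tau n^2\nu_t+Cn^2\tau^3\sum_{k=0}^t(1-\nu)^{t-k}\,\mathbb E\|x_k-x_{k-1}\|^2+\frac{Cn^2}{\nu^2T^2}.\end{aligned}$$
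Our parameter choices give
$$\tau n^2\nu=\kappa\Delta_T,\qquad\frac{n^2\tau^3\beta^2}{\nu}=\frac1\kappa,\qquad\frac{n^2}{\nu^2T^2}=\frac{n^2\Delta_T}{\kappa^2\tau^2}\le\Delta_T.$$
Averaging over $t$ and using $\nu_t\le\nu+1/(t+1)$ and (2), we obtain
$$\frac1T\sum_{t<T}\mathbb E\|\tilde e_t\|^2\le C\kappa\Delta_T+\frac C\kappa X_T.$$

Next we account for the delay. For $t<\tau$ we have $\|e_t\|\le Cn$, and these terms contribute at most $C\tau n^2/T\le C\Delta_T$ to $E_T$. For $t\ge\tau$, Lemma B.2 gives
$$\|e_t\|^2\le2\|\tilde e_{t-\tau}\|^2+Cn^2\tau^3\sum_{k=t-\tau}^{t-1}\|x_{k+1}-x_k\|^2.$$
The last term contributes at most $Cn^2\tau^4\beta^2X_T=C\nu\tau X_T/\kappa\le CX_T/\kappa$. Thus $E_T\le C\kappa\Delta_T+CX_T/\kappa$.

Finally, projections are nonexpansive and $\|A_\theta\|\le2$. Lemma B.2 therefore gives
$$\beta^{-1}\|x_{t+1}-x_t\|\le\|d_t\|+2\|z_t\|+2|y_t|+2\|e_t\|.$$
Hence $X_T\le C(D_T+Y_T+Z_T+E_T)$, which proves (3). ∎

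### C.2 Step 2: Reward and critic error analysis

**Theorem C.3.** *We have*
$$Y_T+Z_T\le C(\Delta_T+E_T+c^2D_T).\tag{4}$$

*Proof.* By Lemma B.2, $v^\eta_{t-\tau}=-y_t+e_t^\eta$. The projection $\Pi_{U_r}$ fixes $J(\theta_t)$, and $J$ is $G$-Lipschitz. Hence
$$|y_{t+1}|\le(1-\beta)|y_t|+\beta\big(\|e_t\|+cG\|d_t\|\big).$$
Lemma B.3 gives $Y_T\le4U_r^2\Delta_T+2E_T+2c^2G^2D_T$.

By Assumption 3.1 and $\beta\le\lambda/4$,
$$\|(I+\beta A_\theta)z\|^2\le(1-2\beta\lambda+4\beta^2)\|z\|^2\le(1-\beta\lambda/2)^2\|z\|^2.$$
The projection $\Pi_{U_\omega}$ fixes $\omega^*(\theta_t)$, so
$$\|z_{t+1}\|\le(1-\beta\lambda/2)\|z_t\|+\beta\big(|y_t|+\|e_t\|+cL_*\|d_t\|\big).$$
Lemma B.3 with $p=\beta\lambda/2$ gives $Z_T\le C(\Delta_T+Y_T+E_T+c^2D_T)$. Substituting the bound on $Y_T$ proves (4). ∎

### C.3 Step 3: Policy gradient norm analysis

**Theorem C.4.** *We have*
$$G_T+D_T\le C(\Delta_T/c+E_T+Z_T+\epsilon_n^2).\tag{5}$$

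*Proof.* Smoothness of $J$ and $\alpha L_J\le1/2$ imply
$$\begin{aligned}\frac2\alpha\big(J(\theta_{t+1})-J(\theta_t)\big)&\ge2\langle\nabla J(\theta_t),d_t\rangle-\tfrac12\|d_t\|^2\\&=\|\nabla J(\theta_t)\|^2+\tfrac12\|d_t\|^2-\|d_t-\nabla J(\theta_t)\|^2.\end{aligned}$$
Since $\Pi_G$ fixes $\nabla J(\theta_t)$, Lemma B.2 gives
$$\|d_t-\nabla J(\theta_t)\|\le\|e_t\|+B\|z_t\|+B\epsilon_n.$$
Summing over $t$ and using $|J|\le U_r$, we get
$$G_T+\tfrac12D_T\le4U_r\Delta_T/c+3(E_T+B^2Z_T+B^2\epsilon_n^2).\qquad∎$$

### C.4 Step 4: Interconnected system analysis

**Proof of Theorem 3.4.** Let $C_\star\ge1$ be a constant valid in (3), (4) and (5). Choose
$$c=\frac1{2C_\star},\qquad\kappa=14C_\star^3,$$
and write $R_T=\Delta_T+E_T+\epsilon_n^2$. Substituting (4) into (5) gives
$$G_T+D_T\le3C_\star^2R_T+\tfrac14D_T,\qquad\text{so}\qquad G_T+D_T\le4C_\star^2R_T.$$
Then (4) gives $Y_T+Z_T\le2C_\star R_T$. Inserting both bounds into (3),
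$$E_T\le C_\star\kappa\Delta_T+\frac{7C_\star^3}\kappa R_T=C_\star\kappa\Delta_T+\tfrac12R_T.$$
Therefore $R_T\le2(C_\star\kappa+1)\Delta_T+2\epsilon_n^2$. The general bound follows from $Y_T+Z_T+G_T\le6C_\star^2R_T$. The two special cases follow from $\epsilon_1\le\epsilon_{\rm app}$ and $\epsilon_{\tau_T}\le C/T$. ∎

## D Proof of Supporting Lemmas

**Proof of Lemma B.1.** Write $h=\|\theta'-\theta\|$.

(a) Integrating $\nabla\pi=\pi\psi$ along the segment from $\theta$ to $\theta'$ gives
$$\|\pi_{\theta'}(\cdot|s)-\pi_\theta(\cdot|s)\|_1\le Bh.$$
For bounded $f$, let $\mathcal G_\theta f=\sum_{k\ge0}(P_\theta^kf-\mu_\theta f)$. Then $\|\mathcal G_\theta f\|_\infty\le M\|f\|_\infty$ and
$$(I-P_\theta)\mathcal G_\theta f=\mathcal G_\theta(I-P_\theta)f=f-\mu_\theta f.$$
With $r_\theta(s)=\mathbb E_{a\sim\pi_\theta}r(s,a)$, we have $V_\theta=\mathcal G_\theta r_\theta$, which gives the bound on $V_\theta$. Also,
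$$|\mu_{\theta'}f-\mu_\theta f|=|\mu_{\theta'}(P_{\theta'}-P_\theta)\mathcal G_\theta f|\le BMh\|f\|_\infty.$$
So $d_{TV}(\mu_\theta,\mu_{\theta'})\le BMh/2$. Each of the $k$ actions adds at most $Bh/2$ to the total variation distance.

(b) Assumption 3.3 implies that, uniformly in $(s,a)$ as $h\to0$,
$$\pi_{\theta'}/\pi_\theta=1+\psi_\theta^\top(\theta'-\theta)+\mathcal O(h^2).\tag{6}$$
Integrating (6) against $\pi_\theta$ shows that the score has mean zero. Define
$$\Xi(s)=\int(\pi_{\theta'}-\pi_\theta)(a|s)\,Q_\theta(s,a)\,da.$$
Then $\Xi=r_{\theta'}-J(\theta)-(I-P_{\theta'})V_\theta$. Since $|Q_\theta|\le(2+M)U_r$, we also have $\|\Xi\|_\infty\le Gh$. Applying $\mu_{\theta'}$ and $\mathcal G_{\theta'}$ to $\Xi$ gives
$$J(\theta')-J(\theta)=\mu_{\theta'}\Xi,\qquad V_{\theta'}-V_\theta=\mathcal G_{\theta'}\Xi-\mu_{\theta'}V_\theta.$$
By (a), $\mu_{\theta'}\Xi=\mu_\theta\Xi+\mathcal O(h^2)$. Together with (6), this proves (1), and hence $\|\nabla J\|\le G$.

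Since $\mu_\theta V_\theta=0$, the second identity and (a) give $\|V_{\theta'}-V_\theta\|_\infty\le Ch$. Thus $Q_\theta$ and $\psi_\theta$ are uniformly bounded and Lipschitz in $\theta$. By (1) and (a), $\nabla J$ is Lipschitz.

(c) We have $\|A_\theta^{-1}\|\le1/\lambda$ and $\|b_\theta\|\le2U_r$. By (a) and (b), $A_\theta$ and $b_\theta$ are $C$-Lipschitz. The claim follows from
$$\omega^*(\theta')-\omega^*(\theta)=-A_{\theta'}^{-1}\big(b_{\theta'}-b_\theta+(A_{\theta'}-A_\theta)\omega^*(\theta)\big).\qquad∎$$

**Proof of Lemma B.2.** On $\mathcal X$, the function $\delta_t$ is bounded by $2U_r+2U_\omega$ and is $3$-Lipschitz. With Assumption 3.3, this gives the bounds on $H_t$. By Lemma B.1(a), the Lipschitz constant of $\bar H$ is at most $Cn+Cn(M+n)\le Cn\tau$. The formulas for $\bar H^\eta$ and $\bar H^\omega$ follow from the definitions and $b_\theta=-A_\theta\omega^*(\theta)$.

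For the actor block, take a stationary trajectory of $\pi_\theta$ and write $\psi_0=\psi_\theta(s_0,a_0)$. Shift each summand in time, telescope the critic terms and use $\mathbb E[\psi_0\mid s_0]=0$. This gives
$$\bar H^\theta(x)=\mathbb E\Big[\psi_0\sum_{k=0}^{n-1}\delta_k(x)\Big]=\mathbb E\Big[\psi_0\Big(\sum_{k=0}^{n-1}r_k+\phi(s_n)^\top\omega\Big)\Big].$$
Iterating the Bellman equation in (1) gives the same expression for $\nabla J(\theta)$, with $V_\theta(s_n)$ in place of $\phi(s_n)^\top\omega$. Put $f=\phi^\top\omega^*(\theta)-V_\theta$. Then
$$\bar H^\theta(x)-\nabla J(\theta)=\mathbb E[\psi_0\,\phi(s_n)^\top z]+\mathbb E[\psi_0f(s_n)].$$
The first term has norm at most $B\|z\|$. The second has norm at most $B\epsilon_{\rm app}$, because $s_n\sim\mu_\theta$. It also equals $\mathbb E[\psi_0(P_\theta^{n-1}f(s_1)-\mu_\theta f)]$, whose norm is at most $2Bm\rho^{n-1}(U_\omega+MU_r)$. ∎

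**Proof of Lemma B.3.** Convexity gives $u_{t+1}^2\le(1-p)u_t^2+pg_t^2$. Sum over $t<T$ and divide by $p$. ∎

**Proof of Lemma C.1.** For $\theta\in\{\theta_t,\theta_{t-1}\}$ and $t-\tau\le k\le t$, we have $\|\theta-\theta_k\|\le\tau\alpha G$. By (2),
$$|\log w_t(\theta)|\le BG\alpha\tau(\tau+1)\le1.$$
It follows that $w_t(\theta)\le3$ and
$$|w_t(\theta_t)-w_t(\theta_{t-1})|\le3B(\tau+1)\|\theta_t-\theta_{t-1}\|.$$
With Lemma B.2, this gives both pathwise bounds.

Now condition on $\mathcal F_{t-\tau}$. This fixes $s_{t-\tau}$, $x$ and $\theta_{t-\tau},\dots,\theta_t$. Multiplying the conditional law of the window by $w_t(\theta)$ gives exactly the law of a trajectory of $\pi_\theta$ started at $s_{t-\tau}$. The vector $H_t(x)$ depends only on the part of that trajectory from $s_{t-n+1}$ onward. The law of this state is within $m\rho^{\tau-n+1}\le1/T$ of $\mu_\theta$ in total variation. Since $\|H_t(x)\|\le Cn$, the bound on the conditional mean follows. ∎

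## E Lower Bound Analysis

Symbols introduced in this appendix are local to it, and all constants are absolute. Let $\ell$ be a sufficiently large integer and let $K=2^\ell$. The MDPs are indexed by a hidden string $\sigma\in\{0,1\}^{K-1}$. A binary string is *correct* if it is a prefix of $\sigma$.

### E.1 Step 1: A function whose stationary points reveal the string

For $1\le k<K$, let $h_k$ be the largest power of two dividing $k$. Then
$$\sum_kh_k=\ell K/2,\qquad\sum_kh_k^2\le K^2.$$
Let $\mathcal U$ be the set of binary strings of lengths $1,\dots,K-1$, and write $h_u=h_{|u|}$.

Fix a smooth function $S$ with $S=-1$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$ and $S'>0$ on $(0,1)$. Put $R(t)=\frac12+\frac14S\big(\frac{t+2}4\big)$. Choose $c_0\in(0,1)$ so small that
$$S'\ge c_0\text{ wherever }|S|\le\tfrac12,\qquad R'\ge c_0\text{ on }[-1,1],\qquad S(c_0)\le-\tfrac12.$$

**A distribution on strings.** For $x\in\mathbb R^{\mathcal U}$, put $g_u=\ell h_uS(x_u/h_u)$. Let $q_x$ be the law of the outcome $o$ of the following experiment.

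1. Start from the empty string and run $\ell$ stages, $h=K/2,K/4,\dots,1$. At stage $h$, either keep the current string, with weight $1$, or *accept* one of its $2^h$ extensions $u$ by $h$ bits, with weight $e^{g_u}$. Probabilities are proportional to weights. Every such $u$ has $h_u=h$.
2. Call the final string $v$. If $|v|=K-1$, set $o=v$ and $\bar v=v$.
3. Otherwise, append a uniform bit to $v$ to get $v'$, and draw $\xi\in\{0,1\}$ with mean $R(x_{v'}/h_{v'})$. Set $o=(v,v',\xi)$ and $\bar v=v'$.

The string $v$ determines all accepted strings, through the binary expansion of $|v|$. The law $q_x$ does not depend on $\sigma$.

**The payoff.** Let $\Lambda_k=2\sum_{i=1}^kh_i$. Let $k(o)$ be the length of the last correct accepted string, or $0$ if there is none. Define
$$W_\sigma(o)=\Lambda_{k(o)}+h_{v'}\,\xi\,\mathbf 1\{v'\text{ is correct}\},\qquad U(x)=\mathbb E_{o\sim q_x}W_\sigma(o),$$
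where the second term of $W_\sigma$ is absent if $|v|=K-1$. Then $0\le W_\sigma\le\ell K$. If $k(o)=k<K-1$, then $\Lambda_k\le W_\sigma(o)\le\Lambda_{k+1}-1$.

An accepted string of length $k$ extends one of length $k-h_k$, and $\Lambda_k-\Lambda_{k-h_k}\le2h_k^2$. Hence
$$W_\sigma(o)=\sum_{k=1}^{|\bar v|}b_k(o)\,\mathbf 1\{\bar v_{\le k}=\sigma_{\le k}\},\qquad0\le b_k(o)\le2h_k^2,\tag{7}$$
with coefficients that do not depend on $\sigma$.

**The penalty.** Let $\kappa_0=c_0/512$, $\delta=\kappa_0c_0^3$ and $H=8\ell K$. Define
$$\Sigma(x)=\sum_u\frac{x_u^4}{h_u^3},\qquad N(x)=\kappa_0H\log\Big(1+\frac{\Sigma(x)}H\Big),\qquad f=U-N.$$
Then $\partial_uN=\hat\kappa\,(x_u/h_u)^3$, where $\hat\kappa=4\kappa_0/(1+\Sigma/H)$.

**Lemma E.1.** *(a) For all $x$, $\langle\nabla f(x),x\rangle\le2K\|\nabla f(x)\|$.*

*(b) If $\|x\|\le2^{12}K$ and $\|\nabla f(x)\|\le\delta$, then $q_x(v=\sigma)\ge1/2$.*

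*Proof.* A string $u$ can be offered only at stage $h_u$, and only from one current string. Let $P_u$ be the probability that it is offered, and $p_u$ the conditional probability that it is accepted. Let $\Delta_u$ be the expected payoff given that it is accepted, minus the expected payoff given that it is offered and not accepted. Differentiation gives
$$\partial_uU=\ell S'(x_u/h_u)\,P_up_u(1-p_u)\Delta_u+\mathbf 1\{u\text{ correct}\}\,q_x(v'=u)\,R'(x_u/h_u).\tag{8}$$

If $u$ is correct, accepting it gives a payoff of at least $\Lambda_{|u|}$. Every alternative gives $k(o)<|u|$. Hence $\Delta_u\ge1$ and $\partial_uU\ge0$.

If $u$ is incorrect, accepting it fixes the payoff at the smallest value still possible. Hence $\Delta_u\le0$ and $\partial_uU\le0$, and $\partial_uU=0$ when $x_u\le0$.

In both cases, $\partial_uU=0$ when $|x_u|\ge2h_u$.

Let $I$ be the set of correct $u$ with $|x_u|<2h_u$. These observations show that
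$$x_u\,\partial_uf\le-\hat\kappa\,x_u^4/h_u^3\qquad\text{for }u\notin I.\tag{9}$$
There is one correct string of each length, so $\sum_{u\in I}x_u^2\le4K^2$. Part (a) follows by Cauchy–Schwarz.

We prove (b) in three parts.

*Incorrect strings have small weight.* The set $I$ contributes at most $16\sum_kh_k=H$ to $\Sigma$. If $\Sigma\ge2H$, then summing (9) gives
$$2^{12}K\delta\ge\hat\kappa\Sigma/2\ge\tfrac43\kappa_0H,$$
which fails for large $\ell$. So $\Sigma<2H$, and $\kappa_0\le\hat\kappa\le4\kappa_0$. By (9), every incorrect $u$ now has $x_u\le c_0h_u$, and hence $g_u\le-\ell h_u/2$. At any stage $h$, the incorrect extensions have total weight at most $(2e^{-\ell/2})^h\le1/(4\ell)$.

*Each stage is almost deterministic.* Suppose a stage starts from a given correct string with probability at least $1/2$. Let $u$ be the correct extension offered from it.

Assume that $|g_u|<\log(4\ell)$. Then $|S(x_u/h_u)|\le1/2$ and $0<x_u<h_u$. The odds $p_u/(1-p_u)$ lie in $[1/(8\ell),4\ell]$, so $p_u(1-p_u)\ge1/(32\ell)$. Now (8) gives
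$$\partial_uf\ge c_0/64-4\kappa_0>\delta,$$
a contradiction.

So there are two cases. If $g_u\ge\log(4\ell)$, then $u$ is accepted with conditional probability at least $1-1/(2\ell)$. If $g_u\le-\log(4\ell)$, then the current string is kept with at least that conditional probability. By induction over the $\ell$ stages, one path of correct strings has probability at least $1/2$. Let $v^*$ be its final string.

*The path ends at $\sigma$.* Suppose $|v^*|<K-1$, and let $u$ be the correct string of length $|v^*|+1$. Then $h_u$ is the place value of the lowest zero in the binary expansion of $|v^*|$. So $u$ was offered along the path and declined. This gives $g_u<0$ and $x_u<h_u$. Also, $q_x(v'=u)\ge1/4$.

If $x_u\ge-h_u$, then (8) gives $\partial_uf\ge c_0/4-4\kappa_0>\delta$. If $x_u<-h_u$, then $\partial_uf\ge-\partial_uN\ge\kappa_0>\delta$. Both are impossible, so $v^*=\sigma$. ∎

On the ball $\|x\|\le2^{12}K$ we have $\Sigma\le\|x\|^4\le CK^4$. We can therefore fix $D=C_1\ell^2K$, with $C_1\ge1$, such that $W_\sigma$, $U$ and $N$ all lie in $[0,D]$ there.

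**Lemma E.2.** *On this ball, the function $\Upsilon=N/D$ and each function $\Upsilon(x)=\log q_x(o)$ satisfy*
$$\|\nabla\Upsilon\|\le C\ell^2,\qquad\|\nabla\Upsilon\|_1\le CK,\qquad\|\nabla^2\Upsilon\|\le C\ell^4.$$

*Proof.* Up to a constant, $\log q_x(o)$ is a sum of $\ell$ log-softmax terms and at most one term $\log R$ or $\log(1-R)$. As a function of the $g_u$, a log-softmax term has gradient of $\ell_1$-norm at most $2$ and Hessian of norm at most $1$. Each $g_u$ depends only on $x_u$, and its first two derivatives are at most $C\ell$. Also $R\in[\frac14,\frac34]$. Hence $\|\nabla\log q_x(o)\|_1\le C\ell^2$ and $\|\nabla^2\log q_x(o)\|\le C\ell^3$.

For $N$, put $t_u=x_u/h_u$. Then $\sum t_u^4\le\Sigma$ and $\sum t_u^2\le\|x\|^2$. Moreover, $\hat\kappa\Sigma^p\le CH^p$ for $0\le p\le1$. Therefore
$$\|\nabla N\|\le\hat\kappa\Sigma^{3/4}\le CH^{3/4},\qquad\|\nabla N\|_1\le\hat\kappa\Sigma^{1/2}\|x\|\le CH^{1/2}K.$$
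The Hessian is $\hat\kappa\,\mathrm{diag}(3t_u^2/h_u)-\nabla N\nabla N^\top/(\kappa_0H)$, which has norm at most $CH^{1/2}$. Dividing by $D$ gives the claim. ∎

Rescale by setting $\tilde f(z)=f(2^{10}Kz)/D$. For $\|z\|\le4$,
$$|\tilde f(z)|\le1,\qquad\langle\nabla\tilde f(z),z\rangle\le2^{-9}\|\nabla\tilde f(z)\|.\tag{10}$$

### E.2 Step 2: A periodic extension

**Lemma E.3.** *There are $d$ and $w_1,\dots,w_d\in[-1,1]^{\mathcal U}$ such that, for every $g\in\mathbb R^{\mathcal U}$ and every set $Z$ of at least $d/4$ indices,*
$$\frac1d\sum_{i=1}^d\langle w_i,g\rangle^2\le\|g\|^2,\qquad\frac1d\sum_{i\in Z}|\langle w_i,g\rangle|\ge2^{-7}\|g\|.$$

*Proof.* Draw the $w_i$ independently and uniformly from the cube. Their empirical second moment converges almost surely to $I/3$, which gives the first bound for large $d$.

Ball's theorem [26] states that every hyperplane section of a cube of side one has volume at most $\sqrt2$. So for every unit vector $g$,
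$$\mathbb P\big(|\langle w_i,g\rangle|\le1/16\big)\le\sqrt2/16<1/8.$$
Slabs form a class of finite VC dimension, so their empirical frequencies converge uniformly to their probabilities [27]. For large $d$, with positive probability, the first bound holds and each such slab contains at most $d/8$ of the points. Then at least $d/8$ indices in $Z$ satisfy $|\langle w_i,g\rangle|>1/16$. ∎

Put $\varsigma=2^{-23}$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\varsigma]$ and $0$ on $[2\varsigma,\infty)$. Fix also three smooth functions of period $20$:

- $\varphi$, with $|\varphi|\le4$, $\varphi(t)=t$ for $|t|\le3$, and $\varphi(t)=0$ for $4\le|t|\le10$.
- $\chi$, with values in $[0,1]$, equal to $1$ for $3\le|t|\le4$, and equal to $0$ for $|t|\le2$ and for $5\le|t|\le10$.
- $\Psi$, even, with $\Psi(t+10)=-\Psi(t)$, $\Psi=1$ on $[-1,1]$, and $\Psi'<0$ on $(1,9)$.

Choose $C_2\ge1$ such that $C_2|\Psi'(t)|\ge1+\|\zeta'\|_\infty\|\chi'\|_\infty$ for $2\le|t|\le5$.

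For $\vartheta\in\mathbb R^d$, let $\vartheta_i^+=\vartheta_i$ and $\vartheta_i^-=\vartheta_i-10$. Define
$$z^\pm=\frac1d\sum_i\varphi(\vartheta_i^\pm)w_i,\qquad x^\pm=2^{10}Kz^\pm,\qquad\zeta^\pm=\zeta\Big(\frac1d\sum_i\chi(\vartheta_i^\pm)\Big),$$
$$F(\vartheta)=\frac{C_2}d\sum_i\Psi(\vartheta_i)+\zeta^+\tilde f(z^+)-\zeta^-\tilde f(z^-).$$
By Lemma E.3 and Cauchy–Schwarz, $\|z^\pm\|\le4$ for every $\vartheta$.

**Lemma E.4.** *There is $c_1>0$ with the following property. If $\sqrt d\,\|\nabla F(\vartheta)\|\le c_1/\ell^2$, then $q_{x^+}(v=\sigma)\ge1/2$ or $q_{x^-}(v=\sigma)\ge1/2$.*

*Proof.* Shifting every coordinate by $10$ negates $F$ and exchanges the two signs. With periodicity, we may thus assume that all coordinates lie in $[-10,10]$ and at least half of them lie in $[-5,5]$.

Put $\Gamma_i=d\,\partial_iF$ and $\varepsilon=\sqrt d\,\|\nabla F\|$, so that $\frac1d\sum_i\Gamma_i^2=\varepsilon^2$. Let $g=\zeta^+\nabla\tilde f(z^+)$ and $X_i=\langle w_i,g\rangle$.

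When $|\vartheta_i|\le5$, the last term of $F$ has zero derivative in $\vartheta_i$. For these indices,
$$\Gamma_i=k_i+\varphi'(\vartheta_i)X_i,\qquad k_i=C_2\Psi'(\vartheta_i)+\zeta'\Big(\frac1d\sum_j\chi(\vartheta_j)\Big)\tilde f(z^+)\chi'(\vartheta_i).\tag{11}$$
By the choice of $C_2$, these indices satisfy $k_i\vartheta_i\le0$. Moreover, $k_i=0$ if $|\vartheta_i|\le1$, and $|k_i|\ge1$ if $2\le|\vartheta_i|\le5$.

We claim that $\|g\|\le2^{10}\varepsilon$. This is trivial if $\zeta^+=0$, so suppose $\zeta^+>0$. Then at most $2\varsigma d$ indices have $3\le|\vartheta_i|\le4$. At most $\varepsilon^2d$ indices have $4\le|\vartheta_i|\le5$, since there $|\Gamma_i|=|k_i|\ge1$. For small $c_1$, the set $Z=\{i:|\vartheta_i|\le3\}$ thus has at least $d/4$ elements. For $i\in Z$, (11) gives
$$\varphi(\vartheta_i)X_i=\vartheta_i(\Gamma_i-k_i)\ge|k_i|-3|\Gamma_i|\ge|X_i|-4|\Gamma_i|.$$
We apply (10), Lemma E.3, and Cauchy–Schwarz on the indices with $3<|\vartheta_i|<4$. This yields
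$$2^{-9}\|g\|\ge\langle g,z^+\rangle=\frac1d\sum_i\varphi(\vartheta_i)X_i\ge2^{-7}\|g\|-4\varepsilon-4\sqrt{2\varsigma}\,\|g\|.$$
Since $4\sqrt{2\varsigma}=2^{-9}$, the claim follows.

By (11) and the claim, the fraction of indices with $2\le|\vartheta_i|\le5$ is at most
$$\frac1d\sum_{|\vartheta_i|\le5}k_i^2\le\big(\varepsilon+\|\varphi'\|_\infty\|g\|\big)^2\le C\varepsilon^2.$$
For small $c_1$ this is at most $\varsigma$, so $\zeta^+=1$. Hence $\|\nabla\tilde f(z^+)\|\le2^{10}\varepsilon$. Equivalently,
$$\|\nabla f(x^+)\|\le D\varepsilon/K\le C_1c_1.$$
Taking $c_1\le\delta/C_1$, we conclude by Lemma E.1(b). ∎

### E.3 Step 3: The policy class and the MDPs

Let $\varrho=C_3\ell^2K$, where $C_3$ is fixed below, and put $\vartheta=\sqrt d\,\theta/\varrho$. The part of $F$ that does not involve $\sigma$ is
$$F_0=\frac{C_2}d\sum_i\Psi(\vartheta_i)-\frac{\zeta^+N(x^+)-\zeta^-N(x^-)}D,\qquad|F_0|\le2C_2.$$

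An action is a tuple $a=(\iota,\iota^+,\iota^-,o^+,o^-)$ with $\iota,\iota^\pm\in\{-1,1\}$. In every state, $\pi_\theta$ draws the five components independently, with
$$\mathbb E\iota=\frac{F_0}{4C_2},\qquad\mathbb E\iota^\pm=\frac{\zeta^\pm}2,\qquad o^\pm\sim q_{x^\pm}.$$
This policy class does not depend on $\sigma$.

The state space is $\{0,1\}$, the initial state is $0$, and $r(s,a)=\phi(s)=s$. From either state, action $a$ leads to state $1$ with probability
$$p_\sigma(a)=\frac12+\frac\iota8+\frac{\iota^+W_\sigma(o^+)-\iota^-W_\sigma(o^-)}{16C_2D}\in\Big[\frac14,\frac34\Big].$$
Taking expectations,
$$J(\theta)=\frac12+\frac{F(\vartheta)}{32C_2}.\tag{12}$$

**Lemma E.5.** *For large $C_3$, these instances satisfy Assumptions 3.1–3.3 with the constants of Theorem 3.5.*

*Proof.* The chain is stationary after one step, which gives Assumption 3.2. We have $A_\theta=-J(\theta)(1-J(\theta))\le-3/16$, which gives Assumption 3.1.

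For Assumption 3.3, first differentiate with respect to $\vartheta/\sqrt d=\theta/\varrho$. In this variable:

- The averages of $\Psi$ and $\chi$ have gradients and Hessians of norm at most $C$. The same is then true of $\zeta^\pm$.
- The Jacobian of $z^\pm$ has norm at most $\|\varphi'\|_\infty$, by Lemma E.3.
- For fixed $g$, the Hessian of $\langle g,z^\pm\rangle$ is $\mathrm{diag}\big(\varphi''(\vartheta_i^\pm)\langle w_i,g\rangle\big)$, whose norm is at most $C\|g\|_1$.

By Lemma E.2 and the chain rule, $\log q_{x^\pm}(o)$ and $N(x^\pm)/D$ have gradients of norm at most $C\ell^2K$ and Hessians of norm at most $C\ell^4K^2$. The same bounds hold for $F_0$. The probabilities of the three signs lie in $[\frac14,\frac34]$, so the bounds also hold for $\log\pi_\theta(a)$. Passing to the variable $\theta$ divides them by $\varrho$ and $\varrho^2$ respectively. Large $C_3$ therefore gives $B=L_l=1$. ∎

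The remaining assumptions of [1] also hold, because $\|\nabla\pi_\theta(a)\|\le1$ and $\mu_\theta=(1-J(\theta),J(\theta))$.

By (12), $\|\nabla J(\theta)\|=\sqrt d\,\|\nabla F(\vartheta)\|/(32C_2\varrho)$. Lemma E.4 thus gives a constant $c_2>0$ such that
$$\|\nabla J(\theta)\|\le\frac{c_2}{\ell^4K}\quad\Longrightarrow\quad\pi_\theta\big(v^+=\sigma\text{ or }v^-=\sigma\big)\ge\frac12.\tag{13}$$

### E.4 Step 4: The cost of learning the string

Draw $\sigma$ uniformly. The learner plays $a_0,\dots,a_{T-1}$ and returns $\widehat\theta$. Extend its play by drawing $a_T\sim\pi_{\widehat\theta}$ and choosing uniform actions afterwards. Collect all the randomness of this extended learner in one seed.

Let $L$ be the power of two with $4\ell\le L<8\ell$, and let $j_*=\lfloor(K-1)/L\rfloor$. An action *reaches block $j$* if $\bar v^+$ or $\bar v^-$ begins with the first $jL$ bits of $\sigma$. Let $t_j$ be the time of the first such action. Then $0=t_0\le t_1\le\dots\le t_{j_*}<\infty$ almost surely.

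**Lemma E.6.** *There is $c_3>0$ such that $n_0=\lfloor c_3D^2\rfloor$ satisfies $\mathbb P(t_{j+1}-t_j\le n_0)\le1/8$ for all $0\le j<j_*$.*

*Proof.* Condition on the seed, the first $jL$ bits of $\sigma$, the time $t_j$ and the states $s_1,\dots,s_{t_j}$. No action before time $t_j$ reaches block $j$. By (7), the likelihood of this history does not involve the remaining bits of $\sigma$. Those bits are therefore still uniform.

Let $\mathbb P_1$ be the conditional joint law of the remaining bits and the next $n_0$ states. These states determine the actions $a_{t_j},\dots,a_{t_j+n_0}$. Define $\mathbb P_0$ in the same way, but with the sum in (7) restricted to $k\le jL$. Call the resulting transition probability $p^0(a)$. It also lies in $[\frac14,\frac34]$.

Under $\mathbb P_0$, the actions are independent of the remaining bits. Hence, for large $\ell$,
$$\mathbb P_0(t_{j+1}-t_j\le n_0)\le2(n_0+1)2^{-L}\le2(n_0+1)K^{-4}\le\tfrac1{16}.$$
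For each of these actions $a$, independence, (7) and Minkowski's inequality give
$$\Big(\mathbb E_0\big(p_\sigma(a)-p^0(a)\big)^2\Big)^{1/2}\le\frac CD\sum_{i=1}^{K-1-jL}h_{jL+i}^2\,2^{-i/2}.$$
For $i<L$ we have $h_{jL+i}=h_i\le i$. The terms with $i\ge L$ sum to at most $CK^22^{-L/2}\le C$. So the right side is at most $C/D$.

The KL divergence between Bernoulli laws with means $p,p'\in[\frac14,\frac34]$ is at most $\frac{16}3(p-p')^2$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le Cn_0/D^2\le Cc_3.$$
For small $c_3$, Pinsker's inequality gives $d_{TV}(\mathbb P_0,\mathbb P_1)\le1/16$, and the lemma follows. ∎

**Proof of Theorem 3.5.** By Lemma E.6 and Markov's inequality, with probability at least $3/4$, fewer than half of the $j_*$ gaps $t_{j+1}-t_j$ are at most $n_0$. On this event,
$$t_{j_*}>n_0j_*/2\ge c_4\ell^3K^3$$
for a constant $c_4>0$.

Choose the smallest $\ell$ with $c_4\ell^3K^3\ge T$. Then $\mathbb P(t_{j_*}\le T)\le1/4$. On the other hand, applying (13) to the action $a_T$ gives
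$$\mathbb P(t_{j_*}\le T)\ge\frac12\,\mathbb P\Big(\|\nabla J(\widehat\theta)\|\le\frac{c_2}{\ell^4K}\Big).$$
Hence $\|\nabla J(\widehat\theta)\|>c_2/(\ell^4K)$ with probability at least $1/2$. This holds on average over $\sigma$, so it holds for some fixed $\sigma$.

By minimality of $\ell$, we have $\ell K\le CT^{1/3}$ and $\ell\le C\log T$. Therefore
$$\Big(\frac{c_2}{\ell^4K}\Big)^2\ge\frac{c'}{T^{2/3}\log^6T}$$
for an absolute constant $c'>0$, which proves the theorem. ∎
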